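# Adaptive Capacity Allocation with Censored Demand Data: A Short Proof via Cumulative Marginal Revenues

Claude

*Autonomous unpublished manuscript*

## Abstract

A manager repeatedly sells a fixed capacity $C$ to $N$ demand classes that arrive in order of increasing fare. She does not know the demand distributions and sees only her sales. Huh and Rusmevichientong (2006) proved that she can set protection levels so that her average regret over $T$ seasons is $O(1/\sqrt T)$. Their proof assumes bounded demand densities and gives a constant exponential in $N$. We give a short, elementary proof of a stronger statement: for arbitrary demand distributions, the average regret can be held to $\frac32(N-1)Cf_1/\sqrt T$, where $f_1$ is the highest fare. The proof writes the revenue as a sum of integrals of marginal revenues and treats each integral separately. Its only outside ingredient is Hoeffding's lemma.

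## 1 Introduction

In single-resource capacity allocation, a seller decides how many units to withhold from early, low-fare customers for the sake of later, high-fare ones. When the demand distributions are known, the optimal protection levels follow from dynamic programming (Brumelle and McGill (1993)). When they are unknown, the levels must be learned from sales, which the seller's own decisions censor.

Van Ryzin and McGill (2000) gave a convergent stochastic approximation method for this learning problem, and Kunnumkal and Topaloglu (2009) gave one for discrete demands. The main theorem of Huh and Rusmevichientong (2006), henceforth HR, states that average regret $O(1/\sqrt T)$ is achievable. HR run gradient ascent on a concave surrogate for the revenue. The gradient estimate for each protection level is biased by the errors in the levels for higher fares, and most of their proof goes into bounding this bias and following it from class to class. Huh and Rusmevichientong (2014) develop the approach for general sequentially convex problems, again by quantifying the bias.

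Our first contribution is a proof that needs only the *sign* of the bias. A season's sales reveal the marginal revenue of every protected unit, and not merely of the last one. We add these marginal revenues over past seasons, give each unit a bonus of order $\sqrt t$, and protect the initial segment of units with the largest total. A deterministic induction shows that unprofitable units lose little under this rule. Profitable units are rarely left unprotected, and the bias works in their favor. Our second contribution follows from the first: the density assumption disappears, and the constant becomes linear in $N$. Table 1 compares the two arguments.

**Table 1: Comparison of the two proofs.**

| | HR | This paper |
|---|---|---|
| Demand distributions | Continuous densities bounded by $M$ | Arbitrary |
| Treatment of revenue | Extension, then concave surrogate | Two telescoping sums |
| Treatment of bias | Bounded recursively over classes | Only its sign is used |
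| Coefficient of $Cf_1/\sqrt T$ | $2(2+MC)^{N-1}/(1+MC)$ | $\frac32(N-1)$ |

Other approaches to censored demand rely on confidence bounds. For the present problem with discrete demands, Agarwal et al. (2024) obtain cumulative regret $O(NC^2f_1\sqrt{CT\log(CT)})$ from optimistic estimates of the distributions. Because of the discreteness and the logarithm, this does not yield the theorem of HR. In inventory control, Gong and Simchi-Levi (2020) and Han et al. (2020) exploit, as we do, the fact that one stocking level reveals the outcome of all lower ones. Han et al. (2026) study a biased sample-average approach to censored inventory control.

Several of our ingredients are borrowed. The marginal revenue recursion and the sign of its bias appear in HR (Lemmas 9 and 11). Both HR and Van Ryzin and McGill (2000) make protection levels monotone by a running maximum. Godfrey and Powell (2001) learn a whole function of marginal values from censored sales. Maximizing a perturbed cumulative payoff goes back to Hannan (1957), and abandoning an option once its cumulative deficit reaches order $\sqrt T$ goes back to Vogel (1960). Our exponential estimate is the classical one from ruin theory. To our knowledge, what is new is Lemma 2 and its use, through the identity in Lemma 4(i), to avoid estimating the bias.

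Section 2 states the theorem. Section 3 proves a one-dimensional learning lemma, and Section 4 decomposes the revenue. Section 5 describes the algorithm and completes the proof. Section 6 compares the result with that of HR, and Section 7 concludes.

## 2 Problem Formulation and the Main Result

There are $N\ge2$ classes with fares $f_1>\dots>f_N>0$. Each season begins with capacity $C$, and the classes arrive in the order $N,N-1,\dots,1$. The demands $D_j^t\ge0$ are independent across classes $j$ and seasons $t$, and their distributions do not depend on $t$. We drop the superscript when discussing a single season. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

Let $y=(y_{N-1},\dots,y_1)\in[0,C]^{N-1}$ be a vector of protection levels, and put $y_N=C$ and $y_0=0$. The capacity $x_j$ remaining when class $j$ arrives and the sales $u_j$ to that class are

$$x_N=C,\qquad u_j=\min\{D_j,(x_j-y_{j-1})^+\},\qquad x_{j-1}=x_j-u_j .$$

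The expected revenue is $R(y)=E\big[\sum_{j=1}^N f_ju_j\big]$, and $R^*=\sup_yR(y)$. We call $y$ *monotone* if $y_1\le\dots\le y_{N-1}$. In that case, downward induction on $j$ gives

$$x_j\ge y_j\qquad\text{and}\qquad x_{j-1}=\max\{x_j-D_j,\;y_{j-1}\}. \tag{1}$$

Our main result is proved in Section 5.3.

**Theorem 1.** *There is a deterministic rule that computes protection levels $y^t$ from $C$, the fares, and the sales and protection levels of seasons $1,\dots,t-1$, such that for all demand distributions and all $T\ge1$,*

$$R^*-E\left[\frac1T\sum_{t=1}^TR(y^t)\right]\;\le\;(N-1)\,Cf_1\left(\frac1{2\sqrt T}+\frac1T\right).$$

HR assume that each $D_j$ has a continuous density bounded by $M$. After an algebraic slip in the power of $f_1$ is corrected (see Section 6.2), their bound is

$$\frac{2Cf_1(2+MC)^{N-1}}{1+MC}\cdot\frac1{\sqrt T}. \tag{2}$$

Theorem 1 implies this bound for every $N$, $M$ and $T$, because

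$$\tfrac32(N-1)\le 2\cdot2^{N-2}\le \frac{2(2+MC)^{N-1}}{1+MC}.$$

## 3 Online Threshold Selection: Preliminaries

This section makes no reference to capacity allocation. In round $t$, a learner picks a threshold $y^t\in[0,C]$, earns $\int_0^{y^t}v^t$ for a random function $v^t$, and sees $v^t$ only on $[0,y^t]$. Neither $v^t$ nor its mean need be monotone.

Formally, let $(\mathcal F_t)_{t\ge0}$ be a filtration. For $t\ge1$, let $v^t$ be an $\mathcal F_t$-measurable random step function on $[0,C]$, and let $\hat y^t\le y^t$ be $\mathcal F_{t-1}$-measurable points of $[0,C]$. Fix constants $B>0$ and $b\in[0,B]$, and define

$$G^t(z)=\sum_{s=1}^{t-1}\mathbf 1[z\le y^s]\,v^s(z),\qquad a_t=\frac{B\sqrt t}{2}.$$

We use Hoeffding's lemma (Hoeffding (1963)): if $X$ takes values in an interval of length $B$, then $E[e^{-\lambda X}]\le\exp(-\lambda E[X]+\lambda^2B^2/8)$ for every real $\lambda$.

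**Lemma 2.** *Let $h:[0,C]\to\mathbb R$ be deterministic and nonincreasing. Suppose that for every $t\ge1$:*

*(a) $-b\le v^t(z)\le B-b$ and $E[v^t(z)\mid\mathcal F_{t-1}]\ge h(z)$ for every $z$;*

*(b) $\hat y^t$ maximizes $\int_0^w(G^t+a_t)$ over $w\in[0,C]$;*

*(c) $v^t\ge0$ on $(\hat y^t,y^t]$.*

*Then for every $T\ge1$,*

$$E\left[\sum_{t=1}^T\int_0^{y^t}v^t\right]\;\ge\;T\int_0^Ch^+\;-\;BC\left(\frac{\sqrt T}2+1\right).$$

**Proof.** Choose $y^*\in[0,C]$ with $h>0$ on $[0,y^*)$ and $h\le0$ on $(y^*,C]$. The total earnings equal $\int_0^CG^{T+1}$. We bound this integral on each side of $y^*$.

*Above $y^*$.* We claim that on every sample path,

$$\int_w^C(G^{t+1}+a_t+B)\ge0\qquad\text{for all }w\in[0,C]\text{ and }t\ge0. \tag{3}$$

This is clear for $t=0$. For $t\ge1$, put $r=\max\{w,\hat y^t\}$. The increment $G^{t+1}-G^t$ is at least $-B$ everywhere, and by (c) it is nonnegative on $(r,C]$. Since $a_t\ge a_{t-1}$,

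$$\int_w^C(G^{t+1}+a_t+B)\;\ge\;\int_w^r(G^t+a_t)+\int_r^C(G^t+a_{t-1}+B).$$

The first term is nonnegative by (b), and the second by induction. This proves (3). In particular,

$$\int_{y^*}^CG^{T+1}\ge-B(C-y^*)\left(\frac{\sqrt T}2+1\right). \tag{4}$$

*Below $y^*$.* Fix $z<y^*$ and let $\lambda=8h(z)/B^2>0$. By (a) and Hoeffding's lemma, $E[e^{-\lambda v^t(z)}\mid\mathcal F_{t-1}]\le1$. The event $\{z\le y^t\}$ lies in $\mathcal F_{t-1}$, so induction on $t$ gives $E[e^{-\lambda G^t(z)}]\le1$. Since $x^-\le e^{-x}$ for all real $x$, we get $\lambda E[G^t(z)^-]\le1$, that is,

$$h(z)\,E[G^t(z)^-]\le B^2/8. \tag{5}$$

By (b), the integral of $G^t+a_t$ over any interval with left endpoint $\hat y^t$ is nonpositive. For each $\theta>0$, the set $\{z\in[\hat y^t,C]:h(z)>\theta\}$ is such an interval or is empty. Integrating over $\theta$ gives $\int_{\hat y^t}^Ch^+\cdot(G^t+a_t)\le0$. Hence, by (5),

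$$E\int_{y^t}^Ch^+\;\le\;E\int_{\hat y^t}^Ch^+\;\le\;\frac1{a_t}\,E\int_0^{y^*}h\cdot(G^t)^-\;\le\;\frac{By^*}{4\sqrt t}.$$

Now (a) and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ yield

$$E\int_0^{y^*}G^{T+1}\;\ge\;\sum_{t=1}^TE\int_0^{y^t}h^+\;\ge\;T\int_0^Ch^+-\frac{By^*\sqrt T}2 .$$

Adding the expectation of (4) completes the proof. ∎

## 4 Decomposition of the Revenue Function and Its Upper Bound

Put $f_0=f_{N+1}=0$ and $c_j=f_j-f_{j+1}$. Thus $c_0=-f_1$, and $c_j>0$ for $1\le j\le N$. Since $u_j=x_j-x_{j-1}$, summation by parts gives

$$\sum_{j=1}^Nf_ju_j=\sum_{j=0}^Nc_jx_j. \tag{6}$$

### 4.1 The Marginal Revenue Functions

Fix $y$. For real $z$, let $v_0(z)=h_0(z)=-f_1\mathbf 1[z>0]$, and for $1\le j\le N$ define

$$v_j(z)=c_j+\mathbf 1[z-D_j>y_{j-1}]\;v_{j-1}(z-D_j), \tag{7}$$

$$h_j(z)=c_j-E\big[h_{j-1}^-(z-D_j)\big]. \tag{8}$$

The random step function $v_j$ is the realized gain from keeping unit $z$ for classes $j,\dots,1$ instead of selling it at fare $f_{j+1}$. The bounded deterministic function $h_j$ does not depend on $y$. It is the expected gain when later decisions are optimal, as in the classical dynamic program. The proofs use only (7) and (8), and not these interpretations.

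**Example 1.** For $z>0$ we have $v_1(z)=f_1\mathbf 1[D_1\ge z]-f_2$ and $h_1(z)=f_1P\{D_1\ge z\}-f_2$. Protecting the units with $h_1(z)>0$ is Littlewood's rule.

**Lemma 3.** *For $1\le j\le N$:*

*(i) $-f_{j+1}\le v_j\le f_1-f_{j+1}$, and $v_j(z)=c_j>0$ for $z\le y_{j-1}$;*

*(ii) $h_j$ is nonincreasing, and $h_j(z)=c_j>0$ for $z\le0$;*

*(iii) $E[v_j(z)]\ge h_j(z)$ for every $z$.*

**Proof.** We use induction on $j$, starting from $v_0=h_0$. The interval $[-f_j,f_1-f_j]$ contains $0$ and the values of $v_{j-1}$. Shifting it by $c_j$ gives the bounds in (i). The indicator in (7) vanishes for $z\le y_{j-1}$, which gives the rest of (i).

Part (ii) holds because $h_{j-1}^-$ is nondecreasing and vanishes on $(-\infty,0]$.

For (iii), the function $v_{j-1}$ depends only on $D_1,\dots,D_{j-1}$. Conditioning on $D_j$ therefore gives

$$E[v_j(z)]\ge c_j+E\big[\mathbf 1[z-D_j>y_{j-1}]\,h_{j-1}(z-D_j)\big]\ge h_j(z).\qquad∎$$

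### 4.2 The Revenue Decomposition

Integrating (7) gives a formula for the revenue. Integrating (8) gives a bound on the optimum.

**Lemma 4.**

*(i) If $y$ is monotone, then $R(y)=\sum_{j=1}^NE\int_0^{y_j}v_j$.*

*(ii) $R^*\le\sum_{j=1}^N\int_0^Ch_j^+$.*

**Proof.** (i) Let $A_j=\int_{y_j}^{x_j}v_j$, so that $A_N=0$ and $A_0=c_0x_0$. Integrate (7) over $z\in[0,x_j]$. By (1), the last term of (7) integrates to $A_{j-1}$. Hence

$$\int_0^{y_j}v_j+A_j=c_jx_j+A_{j-1}.$$

Sum over $j=1,\dots,N$, apply (6), and take expectations.

(ii) Take any $y$, monotone or not. Let $L_j=E\int_0^{x_j}h_j^-$, so that $L_N\ge0$ and $L_0=-c_0E[x_0]$. Integrate (8) over $z\in[0,x_j]$ and take expectations. Since $x_j$ is independent of $D_j$,

$$c_jE[x_j]=E\int_0^{x_j}h_j+E\int_0^{x_j}h_{j-1}^-(z-D_j)\,dz\;\le\;\int_0^Ch_j^+-L_j+L_{j-1}.$$

The inequality holds because $x_j-D_j\le x_{j-1}$ and $h_{j-1}^-$ vanishes on $(-\infty,0]$. Summing over $j=1,\dots,N$ and applying (6) gives $R(y)\le\sum_{j=1}^N\int_0^Ch_j^+$. ∎

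## 5 A Cumulative Marginal Revenue (CMR) Algorithm

### 5.1 Description of the Algorithm

The algorithm runs the rule of Section 3 once for each protection level. Let $v_j^t$ denote the function (7) formed from the protection levels and demands of season $t$.

**CMR Algorithm**

**Initialization.** Set $G_j^1\equiv0$ on $[0,C]$ for $1\le j\le N-1$.

**In each season $t=1,2,\dots$:**

1. For $j=1,\dots,N-1$ in turn, let $\hat y_j^t$ be the largest maximizer over $w\in[0,C]$ of
$$\int_0^w\Big(G_j^t(z)+\tfrac12f_1\sqrt t\Big)\,dz,$$
and set $y_j^t=\max\{\hat y_j^t,\,y_{j-1}^t\}$, where $y_0^t=0$.
2. Use the monotone protection levels $y^t$, and record the sales.
3. For each $j$, set $G_j^{t+1}(z)=G_j^t(z)+\mathbf 1[z\le y_j^t]\,v_j^t(z)$.

The function $v_j^t$ has at most $j$ jumps, so the objective in Step 1 is continuous and piecewise linear with $O(Nt)$ pieces. Its largest maximizer is found by finitely many comparisons, and in particular is measurable.

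### 5.2 Observability

The next lemma shows that Step 3 can be carried out from sales alone.

**Lemma 5.** *Let $y$ be monotone. Let $\tilde v_0=v_0$, and define $\tilde v_j$ by the recursion (7) with the sales $u_j$ in place of the demands $D_j$. Then $\tilde v_j(z)=v_j(z)$ for all $z\le x_j$, and hence for all $z\le y_j$.*

**Proof.** We use induction on $j$. Let $z\le x_j$. If $u_j=D_j$, then $z-D_j\le x_{j-1}$, and the induction hypothesis applies. Otherwise $D_j>u_j=x_j-y_{j-1}$, so $z-D_j<z-u_j\le y_{j-1}$. Both indicators then vanish, and $\tilde v_j(z)=v_j(z)=c_j$. ∎

### 5.3 Analysis of the CMR Algorithm and Proof of Theorem 1

By Lemma 5, the algorithm uses only the permitted information. Let $\mathcal F_t$ be generated by the demands of seasons $1,\dots,t$. The vector $y^t$ is $\mathcal F_{t-1}$-measurable, and the demands of season $t$ are independent of $\mathcal F_{t-1}$. Thus Lemmas 3 and 4(i) apply conditionally on $\mathcal F_{t-1}$.

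For $j<N$, apply Lemma 2 to $v_j^t$, $\hat y_j^t$ and $y_j^t$, with $h=h_j$, $B=f_1$ and $b=f_{j+1}$. Lemma 3 gives (a) and the monotonicity of $h$, and Step 1 of the algorithm gives (b). If $y_j^t>\hat y_j^t$, then $y_j^t=y_{j-1}^t$, so Lemma 3(i) gives (c). Therefore

$$E\left[\sum_{t=1}^T\int_0^{y_j^t}v_j^t\right]\ge T\int_0^Ch_j^+-Cf_1\left(\frac{\sqrt T}2+1\right).$$

For $j=N$, the same inequality holds without the last term. Indeed, $y_N^t=C$, and parts (i) and (iii) of Lemma 3 give $E[v_N^t(z)\mid\mathcal F_{t-1}]\ge h_N^+(z)$ because $f_{N+1}=0$.

Summing over $j$ and using both parts of Lemma 4, we obtain

$$E\left[\sum_{t=1}^TR(y^t)\right]\ge TR^*-(N-1)\,Cf_1\left(\frac{\sqrt T}2+1\right).$$

Dividing by $T$ proves Theorem 1. ∎

## 6 Comparison to Huh and Rusmevichientong (2006)

### 6.1 Proof Comparison

Up to tie-breaking, the algorithm of HR evaluates $v_j^t$ at one point and takes a gradient step. Its analysis must therefore bound the bias $E[v_j(z)]-h_j(z)$ from above at that point. This is where the density bound enters (their Lemma 11 and Appendix E). The resulting bound involves the regrets of all higher classes, which leads to a recursion with an exponential solution (their Appendix D). HR also need an extended revenue function (Appendix B), its concave umbrella (Appendix C), and a regret theorem for biased gradients (Appendix A).

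In our proof, $\int_0^{y_j}v_j$ is an exact summand of the revenue. An upward bias in $v_j$ only increases that summand, so it never has to be bounded. Each class contributes one error term, which does not involve the other classes. Enforcing monotonicity is also free, because it only adds units on which $v_j=c_j>0$.

### 6.2 Performance Guarantee Comparison

In the proof of their Lemma 10, HR simplify

$$\Big(\frac{\kappa f_1}{C}+\frac{C}{\kappa f_1}\Big)Cf_1$$

to $(\kappa^2f_1+C^2)/\kappa$. Their choice $\kappa=C/\sqrt{f_1}$ then gives the leading factor $2C\sqrt{f_1}$. The correct value is $(\kappa^2f_1^2+C^2)/\kappa$, whose minimum is the factor $2Cf_1$ in (2).

This correction is forced, because no bound that grows sublinearly in $f_1$ can hold. Take $N=2$, $C=1$ and $f_2=f_1/2$. Let $D_2$ have the symmetric triangular density on $[1,\frac32]$. Let $D_1$ have the symmetric triangular density on either $[1,\frac32]$ or $[0,\frac12]$. Both instances have $M=4$, and a rule must choose the same first-season level $y_1$ in both.

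- If $y_1\le\frac34$, its regret in the first instance is $f_1(1-y_1)/2\ge f_1/8$.
- If $y_1\ge\frac34$, its regret in the second instance is at least $R(\frac12)-R(y_1)=f_1(y_1-\frac12)/2\ge f_1/8$.

## 7 Concluding Remarks

The main theorem of HR asserts the existence of a policy. We have proved it with a different policy, under weaker hypotheses and with a smaller constant. The cost is memory: the CMR Algorithm stores a step function for each class, whereas gradient ascent stores a number. We make no new claim about the gradient algorithm itself, or about the faster rates that HR obtain under an additional curvature assumption (their Theorem 13). It would be interesting to know whether the bound of Theorem 1 can be attained while storing only $O(N)$ numbers.

## References

Agarwal, A., R. Ghuge, V. Nagarajan, and Z. Zhuo. 2024. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427 (revised version, Section 5.8).

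Brumelle, S. L., and J. I. McGill. 1993. Airline seat allocation with multiple nested fare classes. *Operations Research* 41, 127–137.

Godfrey, G. A., and W. B. Powell. 2001. An adaptive, distribution-free algorithm for the newsvendor problem with censored demands, with applications to inventory and distribution. *Management Science* 47, 1101–1112.

Gong, X.-Y., and D. Simchi-Levi. 2020. Provably more efficient Q-learning in the one-sided-feedback/full-feedback settings. arXiv:2007.00080.

Han, Yanjun, Z. Zhou, and T. Weissman. 2020. Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795.

Han, Yuxuan, X. Fan, J. Zhang, and Z. Zhou. 2026. Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397.

Hannan, J. 1957. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games* III, 97–139.

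Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Huh, W. T., and P. Rusmevichientong. 2006. Adaptive capacity allocation with censored demand data: Application of concave umbrella functions. Working paper, July 7.

Huh, W. T., and P. Rusmevichientong. 2014. Online sequential optimization with biased gradients: Theory and applications to censored demand. *INFORMS Journal on Computing* 26, 150–159.

Kunnumkal, S., and H. Topaloglu. 2009. A stochastic approximation method for the single-leg revenue management problem with discrete demand distributions. *Mathematical Methods of Operations Research* 70, 477–504.

Van Ryzin, G., and J. McGill. 2000. Revenue management without forecasting or optimization: An adaptive algorithm for determining airline seat protection levels. *Management Science* 46, 760–775.

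Vogel, W. 1960. An asymptotic minimax theorem for the two armed bandit problem. *Annals of Mathematical Statistics* 31, 444–451.
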